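# LEARNING DFA FROM CORRECTIONS WITH A NEARLY OPTIMAL NUMBER OF QUERIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine, up to logarithmic factors, how many correction and equivalence queries are needed to learn a deterministic finite automaton (DFA) efficiently. Let the target have $n$ states, $k$ letters and injectivity degree $p$, so that its states have $n-p+1$ different corrections. Earlier algorithms ask on the order of $knp$ queries. We give a randomized algorithm that never returns a wrong automaton, runs in expected polynomial time and asks $\tilde O(kn\sqrt p+kp^2)$ queries in expectation. For $3\le k\le n^{O(1)}$ and every $p$, we prove that this is optimal up to logarithmic factors among learners whose conjectures have polynomial size.

*Keywords:* query learning, learning DFA, correction query, equivalence query, injectivity degree, query complexity

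## 1. Introduction

Query learning is one of the main formal models of Grammatical Inference. Its best-known result is Angluin's algorithm [1], which identifies a DFA in polynomial time from membership queries and equivalence queries (EQs). Suppose that the target has $n$ states and $k$ letters, and that counterexamples have length at most $m$. Rivest and Schapire [13] lowered the number of queries to $O(kn^2+n\log m)$, and Kearns and Vazirani [8] replaced Angluin's table by a tree. Lower bounds were studied by Balcázar et al. [2] and by Kruger et al. [9].

Becerra-Bonache, Bibire and Dediu [3] introduced *correction queries* (CQs), in which the teacher returns the least suffix that completes a given word to a word of the language. They proved that a closed and consistent table of corrections determines the smallest consistent automaton, and deduced that their algorithm LCA learns every DFA in polynomial time. The evidence that corrections save queries was mainly experimental [3, 4].

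Mitrana and Tîrnăucă [12] explained the savings by the *injectivity degree* $p$, which counts repetitions among the corrections of the states. They showed that LCA asks at most $p$ EQs and gave a bound on its CQs. They pointed out that this bound, though tight for LCA, does not settle the complexity of the problem. The best bound that we can obtain from earlier work comes from processing counterexamples as in [13]. The table then has at most $p$ columns, and the cost is $O(knp+p\log m)$ queries.

We reduce this to $\tilde O(kn\sqrt p+kp^2)$, where $\tilde O$ hides factors polylogarithmic in $k,n,m$, and we prove a lower bound that matches up to such factors. For $p=n^{2/3}$, for example, the cost falls from $kn^{5/3}$ to $\tilde O(kn^{4/3})$.

The idea is to leave most rows of the table empty. A transition whose destination is uncertain leads to a state, possibly an artificial one, that imitates the majority of the possible destinations. A counterexample then exposes a transition that departs from the majority. We show that about $\sqrt p$ queries suffice to find this transition and discard half of its candidates.

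Several ingredients are borrowed. Binary search on counterexamples and decision trees of experiments come from [13, 8], and halving from [10]. Lemma 2 is a packing argument of Johnson's type [7]. Remark 2 is a version of the determinant argument of [14, 6]. Our random audits resemble Meyerson's rule for online facility location [11]. Goldman and Warmuth [5] obtained a mistake bound of a similar shape for learning binary relations.

Section 2 fixes the notation. Section 3 describes the tables and the learner and proves the upper bound. Section 4 gives hard examples and compares the algorithms, and Section 5 concludes. The remarks are proved in the Annex.

## 2. Preliminaries

Let $\Sigma$ be an ordered alphabet of $k\ge2$ letters, and let $\lambda$ be the empty word. The target is a regular language $L$ whose minimal complete DFA has $n$ states. Put $\chi(u)=1$ if $u\in L$ and $\chi(u)=0$ otherwise. Let $Tail_L(u)=\{z\mid uz\in L\}$, and write $u\equiv v$ when $u$ and $v$ have the same tail.

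The *correction* $C(u)$ is the least word of $Tail_L(u)$, where words are compared first by length and then lexicographically. If the tail is empty, $C(u)$ is a special symbol $\varphi$. Thus $u\in L$ if and only if $C(u)=\lambda$, and $u\equiv v$ if and only if $C(uz)=C(vz)$ for all $z$.

The teacher answers two kinds of queries:

- A *CQ* on $u$ returns $C(u)$.
- An *EQ* on a DFA, called the conjecture, returns YES if it accepts exactly $L$, and a counterexample otherwise.

Counterexamples have length at most $m$, where $m\ge2$. They may depend on the whole past, including the learner's earlier coin tosses. Learning ends with a YES.

The *injectivity degree*, normalized to have least value 1, is $p=n-|C(\Sigma^*)|+1$.

**Remark 1** If the words of $S$ are pairwise inequivalent, the *excess* $|S|-|C(S)|$ is at most $p-1$, and at most $2(p-1)$ words of $S$ share their correction with another word of $S$.

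**Remark 2** Let $v_1,\dots,v_N\in\{0,1\}^P$ and $d_1,\dots,d_N\in\mathbb R^P$. Suppose that $\|d_j\|_2^2\le2$, $\langle d_j,v_j\rangle=1$, and $|\langle d_j,v_i\rangle|\le 1/(4\sqrt P)$ for $i<j$. Then $N\le7P\ln(8P)$.

## 3. Majority Correction Algorithm (MCA)

**Theorem 1** *Given only $\Sigma$, the algorithm MCA learns $L$ with probability 1, in expected time polynomial in $k,n,m$. Its conjectures have fewer than $n+\sqrt p$ states. The expected total number of its CQs and EQs is*
$$O\big((kn\sqrt p+p^2)\log(kn)\log(2p)\log m+kp^2\log(2p)\big).$$

We prove the theorem through five lemmas. The algorithm has a parameter $P$, which is a power of 4, and we put $\varepsilon=1/(64\sqrt P)$.

### 3.1. Observation Tables

The learner keeps a set $S$ of words and a set $E$ of experiments, both initially $\{\lambda\}$. For any word $u$, $row(u)$ is the function $e\mapsto C(ue)$ on $E$, whether or not the learner knows it. The words of $S$ will always have distinct rows.

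A word of $S$ is *solitary* if no other word of $S$ has its correction. The remaining words of $S$ form the set $B$. The algorithm starts with $P=1$. As soon as $|B|>P$, it starts again from scratch with $4P$ in place of $P$. By Remark 1, we always have $P<8p$. The lemmas concern a single value of $P$.

There is also a set $X$ of *scouts*, with $B\subseteq X\subseteq B\cup S\Sigma$ and $C(X)=C(B)$. It consists of $B$ and the words audited in Step 5 below. The table stores $C(u)$ for all $u\in S\cup S\Sigma$, but it stores complete rows only for $X\cup B\Sigma$.

**Homes and closed tables.** The *home* $h(u)$ of a word $u$ is the solitary word with correction $C(u)$, or the word of $B$ with row $row(u)$. A word has at most one home, and $h(s)=s$ for $s\in S$. The set $S$ grows by two operations, both of which keep its rows distinct:

- **(A1)** If $u$ has no home, add $u$ to $S$.
- **(A2)** If $C(ut)\ne C(h(u)t)$, add $u$ to $S$ and $t$ to $E$.

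Operation (A2) increases both the excess and $|B|$. The table is *closed* if $C(S\Sigma)\subseteq C(S)$ and every word of $X\cup B\Sigma$ has a home. Repeating (A1) closes it.

A *link* is a word $\sigma=sa$ with $s$ solitary, $a\in\Sigma$ and $C(\sigma)\in C(B)$. A closed table gives the home of every word of $S\Sigma$ that is not a link. Each link has a set $K_\sigma\subseteq X$ of *candidates*. It is set to the current $X$ when $\sigma$ becomes a link, and again whenever it becomes empty.

For a scout $x$ and a word $y$, define the *proxy* $r(x,y)$ by
$$r(x,\lambda)=x,\qquad r(x,ya)=h(r(x,y))\,a .$$
The second expression is defined only if $r(x,y)$ is defined and has its home in $B$. Every proxy lies in $X\cup B\Sigma$, so its row is stored. This row serves as a prediction of $row(xy)$.

**The conjecture.** From a closed table we build a DFA $H$ with transition function $\delta$. Its states are the words of $S$ and some additional states, called *centres*.

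Each centre $q$ has a *signature* $g_q$, which is a function on $E$ with $g_q(\lambda)\in C(B)$. The signature of $b\in B$ is $g_b=row(b)$. The initial state is $\lambda$. The final states are the words $s\in S$ with $C(s)=\lambda$ and the centres $q$ with $g_q(\lambda)=\lambda$.

If $sa$ is not a link, put $\delta(s,a)=h(sa)$. The links are treated one after another by the procedure in Figure 1, which asks no queries.

```
Procedure Unfold(σ)
 1) K := K_σ;  Z_σ := empty list;  queue := (λ)
 2) while the queue is not empty
 3)    remove its first word y
 4)    for each e in E
 5)       g(e) := a most frequent value of C(r(x,y)e), x in K
 6)       if more than ε|K_σ| words of K give another value
 7)          then Prune(y,e)
 8)    if g(λ) = C(s) for a solitary s then q_y := s
 9)    else if some state q has signature g then q_y := q
10)    else Prune(y,λ)
11)         create a centre q_y with signature g
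12)         append ya to the queue for each a in Σ

Procedure Prune(y,e)
13) append (y,e) to Z_σ
14) delete from K every x with C(r(x,y)e) ≠ g(e)
15) if |K| ≤ |K_σ|/2 then abort Unfold
```
*Figure 1: Choosing the destination of a link*

After line 10, the proxies of all remaining words have their homes in $B$. Hence every proxy used by the procedure is defined. Each pruning keeps a most frequent value. At line 10 this holds because $|K|>|K_\sigma|/2$ and at most $\varepsilon|K_\sigma|$ words give another value.

Let $\sigma=sa$, and let $K'_\sigma$ be the final value of $K$. The set $K_\sigma$ itself is unchanged. If the call aborts, we discard the centres it created and let $\delta(s,a)$ be the initial state. Otherwise we put $\delta(s,a)=q_\lambda$, and $\delta(q_y,a')=q_{ya'}$ for every letter $a'$ and every $y$ at which the call created a centre.

An *arc* is a pair $(\sigma,y)$ such that Unfold$(\sigma)$ processed $y$ and did not abort. If $g$ is the function computed for this arc, then
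$$|\{x\in K'_\sigma : C(r(x,y)e)\ne g(e)\}|\le2\varepsilon|K'_\sigma|\quad\text{for every }e\in E.\tag{1}$$

A probability distribution $\mu$ on $B$ is *$\eta$-close* to $g$ if $\mu\{b: C(be)\neq g(e)\}\le\eta$ for every $e\in E$.

**Lemma 2** *There are never more than $\sqrt P/31$ centres. Consequently $H$ is built in polynomial time, every processed word has length at most $\sqrt P$, and $|Z_\sigma|=O(\sqrt P)$.*

*Proof.* When a centre $q$ is created at $y$, let $\mu_q$ be the distribution of $h(r(x,y))$ for $x$ uniform in the current $K$. It is $2\varepsilon$-close to $g_q$. No $b\in B$ has row $g_q$, so $\mu_q(b)\le2\varepsilon$ for all $b$.

The signatures of two centres $q,q'$ differ at some $e$, and each $b$ disagrees with one of them at $e$. Hence $\sum_b\min(\mu_q(b),\mu_{q'}(b))\le4\varepsilon$.

Take any $t\le\sqrt P$ coexisting centres. For nonnegative reals we have $\max_i a_i\ge\sum_i a_i-\sum_{i<j}\min(a_i,a_j)$. Therefore
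$$\tfrac{31}{32}t\le t-4\varepsilon\binom t2\le\sum_{b\in B}\max_q\mu_q(b)\le2\varepsilon P=\tfrac1{32}\sqrt P .$$
So $t\le\sqrt P/31$. In particular $\sqrt P$ centres cannot coexist, and the bound follows.

Every proper prefix of a processed word created a centre, which bounds its length. Line 7 prunes at most $1/\varepsilon$ times, and each pruning at line 10 is followed by a new centre or an abort. □

**Good suffixes.** Put $f_z(q)=1$ if $H$ accepts $z$ from the state $q$, and $f_z(q)=0$ otherwise.

A *$z$-tree* is a decision tree whose nodes are subsets of $B$. The children of a node labelled $e\in E$ are its nonempty classes under $b\mapsto C(be)$. The root is $B$ and is labelled $\lambda$. We require that $f_z$ be constant on each leaf, and that the depth be at most $2+2\varepsilon^{-1}\ln P$.

A word $z$ is *good* if we have a $z$-tree and, for every arc $(\sigma,y)$,
$$f_z(h(r(x,y)))=f_z(q_y)\quad\text{for at least half of the }x\in K'_\sigma.\tag{2}$$

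Two distributions $\alpha_0,\alpha_1$ on $B$ are *twins* for $z$ if both are $8\varepsilon$-close to the same function and $f_z=i$ on the support of $\alpha_i$.

**Lemma 3** *Suppose that $z=\lambda$, or that $z=az'$ with $z'$ good. In polynomial time and without queries, we can either establish that $z$ is good or find twins for $z$.*

*Proof.* We first grow the tree. Let $N$ be a node below the root on which $f_z$ is not constant, and let $N_i=\{b\in N: f_z(b)=i\}$. If possible, label $N$ with an experiment for which every child $N'$ satisfies
$$|N'\cap N_0|\,|N'\cap N_1|\le(1-\varepsilon)|N_0|\,|N_1|.$$
If there is none, then every $e$ has a value $g(e)$ taken by more than a $1-\varepsilon$ fraction of each of $N_0$ and $N_1$. The uniform distributions on these two sets are then twins. If this never happens, we obtain a $z$-tree, because the product is at most $P^2$ initially and at least 1 at every inner node below the root. The tree has at most $P$ leaves.

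Next, (2) holds for every arc that created a centre. For $z=\lambda$ this follows from line 10. For $z=az'$ it is condition (2) for $z'$ and the arc $(\sigma,ya)$, since
$$f_z(h(r(x,y)))=f_{z'}(h(r(x,ya)))\quad\text{and}\quad f_z(q_y)=f_{z'}(q_{ya}).$$

Thus every state $q$ with a signature has a distribution $\beta_q$ on $B$ that is $4\varepsilon$-close to $g_q$ and has $f_z=f_z(q)$ on its support. For $q\in B$, take the point mass. For a centre, use the arc that created it, and take the distribution of $h(r(x,y))$ over those $x$ that satisfy the equality in (2). Closeness follows from (1).

Finally, suppose that (2) fails for an arc $(\sigma,y)$, and put $q=q_y$. By (1), at least a quarter of the $x\in K'_\sigma$ satisfy both
$$f_z(h(r(x,y)))\ne f_z(q)\quad\text{and}\quad C(r(x,y))=g(\lambda).$$
The state $q$ is not solitary, since otherwise these proxies would have home $q$. So $g=g_q$, and their homes lie in $B$. By (1), the distribution of these homes is $8\varepsilon$-close to $g_q$. This distribution and $\beta_q$ are twins. □

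For a good $z$, we *probe* a word $u$ as follows. Ask $C(u)$. If it is the correction of a solitary $s$, put $val(u,z)=f_z(s)$. Otherwise descend the $z$-tree, asking $C(ue)$ at each node labelled $e$. If an answer matches no child, then $u$ has no home. If a leaf is reached, $val(u,z)$ is the value of $f_z$ on that leaf.

A probe costs $O(\sqrt P\log 2P)$ CQs. Whenever $val(u,\lambda)$ is defined, it equals $\chi(u)$. Moreover,
$$val(u,z)=f_z(h(u))\quad\text{if $u$ has a home.}\tag{3}$$

### 3.2. The Learner MCA

The learner repeats rounds of five steps.

**Step 1 (conjecture).** Close the table, build $H$ and ask an EQ. Stop if the answer is YES. Otherwise let $w$ be the counterexample.

**Step 2 (suffixes).** Apply Lemma 3 to the suffixes of $w$, shortest first. If all are good, put $s_0=\lambda$ and $z=w$, and go to Step 3.

Otherwise let $z$ be the first suffix for which twins are found. Replace each twin by the empirical distribution of $\lceil\varepsilon^{-1}\ln(4|E|)\rceil$ independent samples from it. Repeat the sampling until both are $16\varepsilon$-close to their common function. By the Chernoff bound, a given twin fails at a given experiment with probability at most $1/(4|E|)$. So each attempt succeeds with probability at least $1/2$.

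Ask $C(bz)$ for all $b$ in the two new supports. If $\chi(bz)=f_z(b)$ for all of them, add $z$ to $E$ and end the round. Otherwise let $s_0$ be a word $b$ for which the equality fails.

**Step 3 (search).** Now $\chi(s_0z)\ne f_z(s_0)$, so $z\ne\lambda$. All proper suffixes of $z$ are good. Whenever a word turns out to have no home during this step, apply (A1) and end the round.

Write $z=a_1\cdots a_j$, and put
$$\gamma_0=f_z(s_0),\qquad\gamma_i=val(s_0a_1\cdots a_i,\ a_{i+1}\cdots a_j)\quad(1\le i\le j).$$
Since $\gamma_j=\chi(s_0z)\neq\gamma_0$, a binary search with $O(\log m)$ probes finds an $i$ with $\gamma_i\ne\gamma_{i+1}$. Put $u=s_0a_1\cdots a_i$, $a=a_{i+1}$ and $z'=a_{i+2}\cdots a_j$.

Determine $s=h(u)$, asking for $row(u)$ if $C(u)\in C(B)$. By (3), or by definition when $i=0$, we have $\gamma_i=f_{z'}(\delta(s,a))$.

Let $E'$ be the set of experiments used in probing $ua$, including $\lambda$. Ask $C(sae)$ for all $e\in E'$. If some answer differs from $C(uae)$, apply (A2) to $u$ and $ae$, and end the round. Otherwise
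$$val(sa,z')=\gamma_{i+1}\ne f_{z'}(\delta(s,a)).\tag{4}$$
By (3), this is impossible when $\delta(s,a)=h(sa)$. Hence $\sigma=sa$ is a link, and we say that a *fault* occurs at $\sigma$.

**Step 4 (update).** Append the pairs $(\lambda,e)$ with $e\in E'$ to $Z_\sigma$. Ask $C(\sigma ye)$ for every $(y,e)\in Z_\sigma$. Such a pair *refutes* a scout $x$ if $r(x,y)$ is defined and $C(r(x,y)e)\ne C(\sigma ye)$. Remove all refuted scouts from $K_\sigma$.

**Step 5 (audit).** With probability $\varepsilon$, *audit* $\sigma$ as follows. Add it to $X$ and ask for its row. If it has no home, apply (A1).

If it has a home and some $(y,e)\in Z_\sigma$ refutes $\sigma$ itself, write $y=b_1\cdots b_l$ and $r_i=r(\sigma,b_1\cdots b_i)$. Ask $C(r_ib_{i+1}\cdots b_le)$ for $0\le i\le l$. The first and last answers differ, so the answers for some $i$ and $i+1$ differ. With $t=b_{i+1}\cdots b_le$, this says that $C(r_it)\ne C(h(r_i)t)$. Apply (A2).

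**Lemma 4** *Step 2 adds at most $7P\ln(8P)$ experiments, and $|E|=O(P\log 2P)$.*

*Proof.* Let $z_1,\dots,z_N$ be these experiments, and take $B$ as it is when $z_N$ is added. Let $v_j=(\chi(bz_j))_{b\in B}$. Let $d_j=\alpha_1-\alpha_0$ be the difference of the sampled twins for $z_j$. Pad the vectors with zeros to length $P$.

The supports of the twins are disjoint, so $\|d_j\|_2^2\le2$. The test in Step 2 gives $\langle d_j,v_j\rangle=1$.

For $i<j$, the word $z_i$ was already in $E$ when these twins were sampled. Hence $\langle\alpha_0,v_i\rangle$ and $\langle\alpha_1,v_i\rangle$ both lie in $[0,16\varepsilon]$ or both lie in $[1-16\varepsilon,1]$. As $16\varepsilon=1/(4\sqrt P)$, Remark 2 applies. Finally, (A2) adds at most $P+1$ experiments. □

**Lemma 5** *A fault at $\sigma$ removes at least half of $K_\sigma$.*

*Proof.* Consider the pairs that Unfold put in $Z_\sigma$. Suppose that for one of them the answer $C(\sigma ye)$ differs from the value kept by the pruning, and take the first such pair. All candidates pruned earlier are refuted. Among the rest, at most half predict the actual answer, since a different value was most frequent. The others are refuted.

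If there is no such pair, every candidate outside $K'_\sigma$ is refuted. This suffices if Unfold aborted. If it did not, apply (2) to $z'$ and the arc $(\sigma,\lambda)$. By (3) and (4), at least half of the $x\in K'_\sigma$ satisfy
$$val(x,z')=f_{z'}(h(x))=f_{z'}(\delta(s,a))\ne val(\sigma,z').$$
Each such $x$ differs from $\sigma$ on an experiment of $E'$, so it is refuted. □

Step 4 relies on proxies, whose predictions may be wrong. It may therefore remove a correct candidate, and $X$ may contain no correct candidate at all. The audits deal with both possibilities.

**Lemma 6** *The expected number of faults is $O((kn+p\sqrt P)\log(kn))$.*

*Proof.* Call a fault at $\sigma$ *unsafe* if no scout is equivalent to $\sigma$, or if a scout equivalent to $\sigma$ is refuted.

In the first case, an audit brings a new equivalence class into $X$. Its correction is in $C(B)$, so it is shared with another class. By Remark 1, this happens at most $2(p-1)$ times.

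In the second case, let $(y,e)$ refute $x\equiv\sigma$. Then $y\neq\lambda$. The words $x$ and $\sigma$ have the same home, so $r(\sigma,y)=r(x,y)$. An audit therefore finds that $\sigma$ itself is refuted, and applies (A2). This happens at most $p-1$ times.

Thus fewer than $3p$ unsafe faults are audited. Whether a fault is unsafe is settled before its audit coin is tossed. So the number $U$ of unsafe faults satisfies $\varepsilon\,\mathbb E[U]\le3p$.

The resets of $K_\sigma$ divide the history of a link into *phases*. Since $|X|\le(k+1)n$, Lemma 5 shows that a phase contains $O(\log(kn))$ faults.

Consider a phase that is neither the first nor the last of its link. If it starts with a candidate equivalent to $\sigma$, that candidate is removed during the phase, by an unsafe fault. If it does not, the fault that ended the previous phase was unsafe.

At most $kn$ words are ever links, and a word that ceases to be a link never becomes one again. Hence there are at most $2kn+2U$ phases. □

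**Correctness of MCA.** The algorithm stops only after a YES. Every other round enlarges $S$, adds an experiment in Step 2, or contains a fault. By Lemmas 4 and 6 and $P<8p$, the expected number of rounds is
$$R=O((kn+p\sqrt P)\log(kn)).$$
Hence MCA stops with probability 1. By Lemma 2, its conjectures have fewer than $n+\sqrt p$ states.

**Query analysis of MCA.** Apart from filling the table and asking complete rows, a round uses one EQ and $O(\sqrt P\log(2P)\log m)$ CQs. The corrections of $S\cup S\Sigma$ cost at most $(k+1)n$ CQs.

Complete rows are needed in three places:

- The set $B\cup B\Sigma$ needs at most $(k+1)P$ rows.
- The audits need at most $\varepsilon R$ rows in expectation.
- Step 3 needs at most $P+1$ rows. It asks for one only when $C(u)\in C(B)$. Then no fault can occur, and the round ends by enlarging $B$.

By Lemma 4, a row costs $O(P\log 2P)$ CQs, including its later extensions. The expected total for one value of $P$ is therefore
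$$O\big((kn\sqrt P+pP)\log(kn)\log(2P)\log m+kP^2\log 2P\big).$$
Summing over the powers of 4 below $8p$ gives the stated bound.

**Time analysis of MCA.** A new word of $S$ is at most $m$ letters longer than an earlier one. A new experiment is a suffix of a counterexample or is at most $\sqrt P$ letters longer than an earlier one. All words thus have polynomial length, and each round takes expected polynomial time. Theorem 1 follows. □

## 4. Hard Examples and Comparative Results

Let $\Sigma=\{0,1,\dots,k-1\}$ with $k\ge3$, let $p\le n$, and put $\ell=\lfloor n/4\rfloor-1$. As is usual in lower bounds for automata learning (see [2, 9]), our examples hide the destinations of many transitions.

A *core* is a complete transition system over $\Sigma\setminus\{0\}$ with at most $p/2$ states, some of which are *marked*. To it we add a dead state and two chains
$$\xi_0\xrightarrow{0}\xi_1\xrightarrow{0}\cdots\xrightarrow{0}\xi_\ell,\qquad\zeta_0\xrightarrow{1}\zeta_1\xrightarrow{1}\cdots\xrightarrow{1}\zeta_\ell=\xi_\ell .$$
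The initial state is $\xi_0$, and the only final state is $\xi_\ell$. The $T=\ell(k-1)$ words $0^ia$ with $i<\ell$ and $a\ne0$ are the *entries*, and their last transitions lead into the core. The letter 0 sends marked states to $\zeta_1$ and the other core states to $\zeta_0$. All remaining transitions go to the dead state.

The corrections of $\xi_i$ and $\zeta_i$ are $0^{\ell-i}$ and $1^{\ell-i}$. Marked states have correction $01^{\ell-1}$, and the other core states have correction $01^\ell$. Only core states can share a correction, so the language has at most $n$ states and degree at most $p$.

For an entry $\sigma$ and $w\in(\Sigma\setminus\{0\})^*$, the word $\sigma w01^{\ell-1}$ is in $L$ exactly when $\sigma w$ reaches a marked state. The answer to any CQ depends on at most one event of this form.

**Remark 3** A deterministic process may *open* coordinates of a finite random vector, seeing their values, and may *try* events, learning whether they hold. After a successful trial, it opens the coordinates on which the event depends. Suppose that every event tried has probability at most $\pi\le1/24$, conditioned only on the values opened so far. If the process makes at least $J\geq 1$ successful trials, the expected number of failed trials is at least $J/(24\pi)$.

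In the proofs below we fix the learner's coins and choose the target at random. The teacher answers a CQ by trying the relevant event, unless the open coordinates already determine it. It says YES only when all coordinates are open, and once they are all open it gives shortest counterexamples. Each query will cause at most one failed trial. Remark 3 then bounds the expected number of queries, and averaging gives a fixed hard target.

Our first example shows that a learner with few EQs cannot attain Theorem 1.

**Proposition 7** *Let $p\ge48$. A learner that always asks at most $T/2$ EQs needs $\Omega(knp)$ queries in expectation on some target with at most $n$ states and degree at most $p$.*

*Proof.* The core is a cycle of $q=\lfloor p/2\rfloor$ states, advanced by every nonzero letter, with one marked state. The destinations $t_\sigma$ of the entries are independent and uniform. A CQ tries one value of one $t_\sigma$.

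At an EQ, the teacher chooses an unopened $t_\sigma$. For at most one value of $t_\sigma$ is the conjecture correct on all of $\sigma\Sigma^*$. The teacher tries that value, if there is one, and after a success repeats with another entry. Otherwise it opens $t_\sigma$ and returns a counterexample in $\sigma\Sigma^*$.

At least $T/2$ coordinates must be opened by successes. Apply Remark 3 with $\pi=1/q$. □

This example also explains the centres. Suppose that the conjecture sends an entry to an artificial state that stays unmarked for ever. Any counterexample through this entry then discloses its true destination. In the next examples, imitating the majority in this way would require too many states.

**Theorem 8** *Fix $c\ge1$. Let $n$ be sufficiently large, $3\le k\le n^c$ and $1\le p\le n$. Consider any learner, possibly randomized and with unlimited time, whose conjectures have at most $n^c$ states. For some target with at most $n$ states and degree at most $p$, and some teacher with $m=O(n^c)$, it asks*
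$$\Omega\!\left(kn\sqrt p\ \frac{\log 2p}{\log n}+kp^2\right)$$
*queries in expectation. The constants depend only on $c$.*

*Proof.* It suffices to prove the two terms separately.

*The first term.* For $p\ge8$, choose a prime $q$ between $\sqrt{p/8}$ and $\sqrt{p/2}$, and put $d=\lceil c\log n/\log q\rceil$.

Case I) $p\ge 8$ and $q\ge24d$. The core is $\mathbb F_q^2$, and $(x,y)$ is marked when $y=0$. The letters act by
$$1:(x,y)\mapsto(x+1,y),\qquad 2:(x,y)\mapsto(x,y+x^d),$$
and larger letters act trivially. The entry $\sigma$ leads to $(t_\sigma,0)$, where the $t_\sigma$ are independent and uniform.

Every event tried for a CQ has the form $F(t_\sigma)=0$, with $F$ a nonzero polynomial of degree at most $d$. We may therefore take $\pi=d/q$.

Since $q>d$, the polynomials $(x+j)^d$ with $0\le j\le d$ span all polynomials of degree at most $d$. So every such polynomial $F$ has a word $w_F$, of length $O(dq)$, that acts as $(x,y)\mapsto(x,y+F(x))$.

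At an EQ, choose an unopened $t_\sigma$. As $q^{d+1}>n^c$, there are $F\ne G$ such that $\sigma w_F$ and $\sigma w_G$ reach the same state of the conjecture. The conjecture then treats the two words
$$\sigma w_Fw_{-F}01^{\ell-1}\quad\text{and}\quad\sigma w_Gw_{-F}01^{\ell-1}$$
alike. The first is always in $L$, and the teacher returns it if it is rejected. Otherwise the teacher tries the event $(G-F)(t_\sigma)=0$. After a failure it returns the second word. After a success it repeats with another entry.

Remark 3 with $J=T$ gives $Tq/(24d)$ queries, which is the first term.

Case II) $p<8$ or $q<24d$. Here $\sqrt p\log 2p=O(\log n)$, so it suffices to prove $\Omega(kn)$. Omit the core, and let a fair coin send each entry to $\zeta_0$ or to the dead state. The degree is 1.

A CQ requires opening at most one coin. At an EQ, the teacher opens coins until it finds an entry $\sigma$ such that the conjecture errs on $\sigma1^\ell$. This opens at most two coins in expectation. So at least $T/2$ queries are needed in expectation.

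*The second term.* We may assume $p\ge\sqrt n$, since otherwise the first term dominates. Put $d=\lceil4c\rceil$. By the prime number theorem for arithmetic progressions, there is a prime $q\equiv2\pmod3$ with $q=\Theta(p)$ and $(2d+3)q\le p/2$. Cubing permutes $\mathbb F_q$, and $q^d>n^c$ for large $n$.

The core has layers $0,\dots,2d+2$, each a copy of $\mathbb F_q$. All entries lead to 0 in layer 0. Only 0 in the last layer is marked. The letter 1 adds one within a layer.

Each letter $a\ge2$ has an independent uniform permutation $\rho_a$ of $\mathbb F_q$. It fixes the last layer and maps every other layer to the next. The successive maps are $\rho_a$, then $d$ cubings, then $d$ cube roots, and finally $\rho_a^{-1}$.

The coordinates are the values $\rho_a(x)$. Whenever more than half of a permutation is open, the teacher opens the rest of it. A word that reaches the last layer ends in the marked state exactly when
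$$F(\rho_a(x))=G(\rho_b(x')).$$
Here $a,b,x,x',F,G$ depend only on the word, and $F,G$ are permutation polynomials of degree $3^d$.

If the open coordinates do not determine this event, its probability is at most $\pi=2\cdot3^d/q$. Indeed, if the two coordinates coincide, then $F-G\ne0$ has at most $3^d$ roots among at least $q/2$ possible values. If they differ, choose an unopened one and condition on the other. At most one of at least $q/2-1$ possible values then fits.

At an EQ, choose an unopened $\rho_a(x)$ and any entry $\sigma$. Consider the $q^d$ words
$$\sigma1^xa\,1^{c_1}2\cdots1^{c_d}2\qquad(0\le c_i<q).$$
They apply pairwise different polynomials to $\rho_a(x)$. This follows by induction from the following fact: if $U,V$ are monic of the same positive degree and $U^3-V^3$ is constant, then $U=V$, because $U^2+UV+V^2$ has leading coefficient $3\ne0$.

Two of these words, with polynomials $F\ne G$, reach the same state of the conjecture. Append to both the suffix that undoes the first word in the remaining layers, followed by $01^{\ell-1}$. The first resulting word is always in $L$. The second is in $L$ exactly when $F$ and $G$ agree at $\rho_a(x)$. The teacher now proceeds as in Case I.

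A success opens at most two coordinates, and completing permutations at most doubles the number opened. So there are at least $(k-2)q/4$ successes, and Remark 3 gives $\Omega(kq^2)=\Omega(kp^2)$. □

Table 1 collects the bounds. For $48\le p\le T/2$, Proposition 7 applies to both earlier algorithms, so their cost of order $knp$ cannot be removed by a better analysis.

*Table 1: Worst-case query bounds for learning from corrections*

| Learner | EQs | CQs and EQs together |
|---|---|---|
| LCA [3, 12] | $\le p$ | $\Omega(knp)$ in the range above |
| Corrections with the method of [13] | $\le p$ | $O(knp+p\log m)$ |
| MCA, in expectation | $\tilde O(kn+p^{3/2})$ | $\tilde O(kn\sqrt p+kp^2)$ |
| Any learner as in Theorem 8 | unrestricted | $\tilde\Omega(kn\sqrt p+kp^2)$ |

## 5. Concluding Remarks

For $3\le k\le n^{O(1)}$ and counterexamples of polynomial length, efficient learning from corrections takes $\tilde\Theta(kn\sqrt p+kp^2)$ queries. Up to logarithms, this improves the earlier bound by a factor of $\min(\sqrt p,n/p)$. The earlier method remains preferable when that factor is only polylogarithmic or when counterexamples are very long. MCA asks more EQs than LCA, and Proposition 7 shows that a learner with its total cost must do so.

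Two questions remain open. We do not know whether a deterministic polynomial-time learner can attain the same bound, or whether the factor $\log m$ can be removed from the term $kn\sqrt p$.

## Annex, Proofs of Remarks

*Proof of Remark 1.* Extend $S$ to a set of representatives of all $n$ classes. Adding a word never lowers the excess, and the final excess is $p-1$. A correction shared by $j\ge2$ words contributes $j-1\ge j/2$ to the excess. □

*Proof of Remark 2.* Put $\theta=1-1/(8P)$ and $M_0=I$, and define
$$A_j=\theta M_{j-1},\qquad M_j=A_j+v_jv_j^{\top}.$$
These matrices are positive definite, and
$$d_j^{\top}A_jd_j\le2+\frac1{16P}\sum_{i\ge0}\theta^i<3 .$$
By the Cauchy–Schwarz inequality,
$$1=\langle d_j,v_j\rangle^2\le(d_j^{\top}A_jd_j)(v_j^{\top}A_j^{-1}v_j),$$
so $v_j^{\top}A_j^{-1}v_j\ge1/3$. Since $\theta^P\ge7/8$, we obtain
$$\det M_j=\theta^P(1+v_j^{\top}A_j^{-1}v_j)\det M_{j-1}\ge\tfrac76\det M_{j-1}.$$
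By induction, the diagonal entries of $M_j$ are at most $8P$. Hadamard's inequality gives $(7/6)^N\le(8P)^P$, and $\ln(7/6)>1/7$. □

*Proof of Remark 3.* Put $Q=\lfloor J/(6\pi)\rfloor$, and fix $J$ positions among the first $Q$ trials. Run a copy of the process that sees the true values of opened coordinates, but is told "success" at these positions and "failure" elsewhere. Stop the copy if its history could not occur in any real run.

The history of the copy depends only on the opened values. Given that history, the event at the next chosen position therefore has probability at most $\pi$, while the events at earlier chosen positions are already determined. So the copy reaches all $J$ positions, with all $J$ events true, with probability at most $\pi^J$.

This bounds the probability that the real process has its first $J$ successes at these positions. By a union bound, it has $J$ successes within $Q$ trials with probability at most
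$$\binom QJ\pi^J\le\left(\frac{\mathrm eQ\pi}{J}\right)^J\le\left(\frac{\mathrm e}6\right)^J<\frac12 .$$
The expected number of trials up to the $J$-th success is thus at least $J/(12\pi)$. All but $J$ of them fail, and $J/(12\pi)-J\ge J/(24\pi)$. □
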